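# How Much of a Vendor's Knowledge Must Nearly Coherent Multi-Agent Inference Disclose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiply sectioned Bayesian networks (MSBNs) let agents from independent vendors cooperate by sending only beliefs on shared variables. This is meant to protect each vendor's knowledge. We determine how well any protocol can protect it.

Two agents share variables with $k$ joint states and handle $T$ independent cases. The second agent's beliefs must be within average error $\varepsilon$ of the coherent ones. After each exchange, it receives evidence of its own through a channel of full rank. Disclosure is measured by maximal leakage over all finite models of the first agent. For fixed $k$ and small fixed $\varepsilon$, the least disclosure is bounded when $k=2$. When $k\ge3$, it is

$$\tfrac12\left\lfloor (k-1)^2/4\right\rfloor\log T+O(1)$$

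bits for odd $k$, with a further $\log\log T$ for even $k$. For small $\varepsilon$ and $T\ge\varepsilon^{-(k-1)}$, its order is $\varepsilon^{-(k-1)}+(k-2)\log T$.

We also consider a generic tree-shaped subnet of binary variables with one sensor. Any protocol that persistently improves on the prior reveals, in the limit, its private variables and their connections.

## 1 Introduction

An MSBN divides a Bayesian network among agents, who reach coherent beliefs by exchanging distributions on shared variables (2). The study (1), developed further by Xiang and Lesser (3), derives this framework from a few basic commitments. In (1), one commitment is to probability and another is to privacy. Privacy has two levels: a neighbor should know neither an agent's unshared variables nor its full local distribution.

The framework limits what an agent sends. However, a neighbor who takes part in many cases can compare the messages with its own observations and draw conclusions. A vendor might respond by rounding messages, adding noise, imitating a different model, or using cryptography. We ask how far such measures can improve on the privacy of MSBNs.

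Later work on MSBNs protects private information while the agent organization is being built (4). In other settings, models have been extracted from their answers to chosen queries (5; 6). Mechanisms have also been designed to hide properties or parameters of a data source (7; 8), and signals that reveal nothing about a given variable have been studied (9; 10). We know of no bounds in this literature on the disclosure forced by repeated coherent inference.

The closest upper bound comes from parameter counting (11; 12). A fixed rule that rounds beliefs to accuracy $\varepsilon$ discloses $O(\varepsilon^{-(k-1)}\log T)$ bits. We replace this product by a sum, show that the sum is optimal, and determine the growth in $T$ up to an additive constant.

Sections 2 and 3 give the setting and the main theorem. Section 4 introduces a family of matrices that yields both the lower bound in $T$ (Section 5) and the matching protocol (Section 6). Section 7 treats the privacy of variables.

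## 2 Overview of the setting

Agents $A_0$ and $A_1$ share a d-sepset, so their private variables are independent given the shared ones. Each agent may stand for one side of a link in a hypertree.

The joint state of the shared variables is $s\in\{1,\dots,k\}$, where $k\ge2$. Its prior $\pi$ is public and strictly positive. Put $d=k-1$ and $Q=[-1,1]^d$. For $x\in\mathbb R^k$, let $\bar x$ denote its first $d$ coordinates. Logarithms have base 2, and matrix norms are operator norms.

**Definition 1** A *model* $\theta$ of $A_0$ is a distribution $P(s,e)$ with marginal $\pi$, where the private evidence $e$ takes finitely many values, each with positive probability. Write $p_e=P(\cdot\mid e)$ and $X_e=\bar p_e-\bar\pi$. The *reach* of $\theta$ is

$$K_\theta=\{\,\mathbb E[\psi(e)X_e] : |\psi|\le1\,\}.$$

The model has *width at least $\eta$* if $K_\theta\supseteq\eta Q$.

Note that $\mathbb EX_e=0$ and that $K_\theta$ is a compact, convex, symmetric subset of $Q$. Positive width means that the evidence can move belief in every direction. Every model has width at least 0.

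Let $\theta^\rho$ be the following modification of $\theta$. With probability $\rho$, decided by an independent coin, the evidence is replaced by a special symbol that names $s$. We call the other values of the evidence *ordinary*.

**Lemma 2** The model $\theta^\rho$ has width at least $\kappa\rho$, where $\kappa=\min_s\pi_s/d$.

*Proof:* Extend $x\in\kappa Q$ to a vector in $\mathbb R^k$ with sum zero. Let $\psi=x_s/\pi_s$ on the symbol naming $s$, and let $\psi=0$ on ordinary values. Then $|\psi|\le1$ and $\mathbb E[\psi X]=\rho x$. □

Agent $A_1$ has finite-valued evidence $a$, drawn from a public table $W(a\mid s)$ independently of $e$ given $s$. We assume that $W$ has rank $k$. For example, $a$ may be the true state, found when a device is repaired, or a noisy reading of it. The rank condition gives vectors $\xi(a)\in\mathbb R^d$ with

$$\mathbb E[\xi(a)\mid s]=\bar 1_s-\bar\pi,$$

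where $1_s$ is the point mass at $s$. Throughout, $c$ and $C$ denote positive constants that depend only on $k$, $\pi$ and $W$. They may change from line to line.

**Definition 3** In each case $t=1,\dots,T$, a triple $(s_t,e_t,a_t)$ is drawn independently of the past. A *protocol* then proceeds as follows.

1. Agent $A_1$ obtains a view $z_t$. Its distribution may depend in any way on $\theta$, on $e_t$, and on all earlier cases, including any secret state.
2. Agent $A_1$ computes a belief $q_t$ on $s_t$ from $z_1,a_1,\dots,a_{t-1},z_t$.
3. Agent $A_1$ observes $a_t$.

The *record* is $(z_t,a_t)_{t\le T}$. The protocol is *$\varepsilon$-coherent* on a class of models if, for each model in the class,

$$\mathbb E\Big[\frac1T\sum_t\|q_t-p_{e_t}\|_1\Big]\le\varepsilon .$$

Step 1 covers interaction, encryption and trusted third parties, and the coins of $A_1$ count as part of its view. Standard MSBN communication is the case $z_t=q_t=p_{e_t}$.

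The next lemma describes what $A_1$ can measure under any protocol.

**Lemma 4** Let $V_t\in\mathbb R^d$ be a function of $q_t$ with norm at most $C$. Then

$$\frac1T\sum_t\xi(a_t)V_t^{\top}=\frac1T\sum_tX_{e_t}V_t^{\top}+Z_T,\qquad \mathbb E\|Z_T\|\le C/\sqrt T .$$

If the protocol runs forever, then $Z_T\to0$ almost surely.

*Proof:* Given the past, $e_t$ and $z_t$, the state $s_t$ has distribution $p_{e_t}$. Hence the matrices $(\xi(a_t)-X_{e_t})V_t^\top$ are bounded martingale differences. Their orthogonality gives the first claim, and the strong law for martingales gives the second. □

## 3 Choice on measure of privacy

We use maximal leakage (13), which extends the min-entropy leakage of Smith (14). It measures how much the record can multiply the chance of guessing a secret.

**Definition 5** The *disclosure* of a protocol on a class of models is

$$\log\,\sup\sum_i\Pr\nolimits_{\theta_i}[\,g(\text{record})=i\,].$$

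The supremum is over finite lists $\theta_1,\theta_2,\dots$ from the class and over guessing rules $g$. Let $L(\varepsilon,T,\eta)$ be the infimum of the disclosure over $\varepsilon$-coherent protocols, on the class of all models of width at least $\eta$.

For discrete records, the disclosure is at most $\log\sum_y\sup_\theta\Pr_\theta[y]$. Randomizing the guess, or processing the record independently of $\theta$, cannot increase it.

Let $\chi=1$ if $k$ is even and at least 4, and let $\chi=0$ otherwise. Define

$$\Lambda(R)=\lfloor d^2/4\rfloor\log R+\chi\log\log R .$$

**Theorem 6** There are positive constants $c,C,\varepsilon_0,\eta_0$, depending only on $k,\pi,W$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\eta\le\eta_0$ and $T\ge4$, and put $R=\min(\sqrt T,1/\eta)$. Then:

1. $L(\varepsilon,T,\eta)\ge\Lambda(R)-C$.
2. $L(\varepsilon,T,\eta)\ge c\,\varepsilon^{-d}$ whenever $T\ge\varepsilon^{-d}$.
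3. $L(\varepsilon,T,\eta)\le\Lambda(R)+C\varepsilon^{-d}$.

Taking $\eta=0$, so that $R=\sqrt T$, gives the formulas in the abstract. We interpret the theorem before proving it.

A vendor would like to behave as if it held one of a few standard models. Since $A_0$ does not see $s$, it can imitate only those models that can be obtained by processing its own evidence. With one shared binary variable, finitely many standard models suffice. With three or more states, they do not.

The growth in $T$ does not depend on $\varepsilon$, so it cannot be slowed by giving up a little more accuracy. It stops near $T=\eta^{-2}$ when the width is at least $\eta$. Thus better sensors improve the vendor's privacy guarantee.

**Example 7** Let $k=3$, and let $e$ be binary with $P(e=1\mid s)$ equal to $0.2$, $x$ and $0.8$ for $s=1,2,3$. Suppose that a message $m$ is sent with probability $\phi_e$, where $\phi_0\ne\phi_1$. Then

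$$\frac{P(m\mid s=2)-P(m\mid s=1)}{P(m\mid s=3)-P(m\mid s=1)}=\frac{x-0.2}{0.6}.$$

The noise cancels from the ratio, and $x$ can be estimated to any precision.

## 4 On the shapes of reach

Both $\lfloor d^2/4\rfloor$ and the $\log\log$ term come from counting the possible shapes of $K_\theta$ up to bounded distortion. We represent shapes by matrices patterned on the Hermite normal form.

**Definition 8** For an integer $n\ge1$, let $\mathcal F_n$ be the set of lower triangular $d\times d$ matrices $B$ such that:

- $B_{ii}=\sigma_i=2^{-n_i}$, for integers $0\le n_1\le\dots\le n_d\le n$;
- for $j>i$, the entry $B_{ji}$ is an integer multiple of $\sigma_j$, and $|B_{ji}|\le d\sigma_i$.

We call these matrices *frames*.

**Lemma 9** If $d=1$, then $|\mathcal F_n|=n+1$. If $d\ge2$, then $\log|\mathcal F_n|\le\Lambda(2^n)+C$. If $d\ge2$ and $n\ge h\ge1$, then at least $2^{\Lambda(2^n)-Ch}$ frames have $n_1=h$.

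*Proof:* The case $d=1$ is immediate. For a given diagonal there are $\prod_{i<j}(2d\sigma_i/\sigma_j+1)$ frames. Up to constant factors, this is

$$2^{\sum_{i<j}(n_j-n_i)}=\prod_i2^{(2i-d-1)n_i}.$$

The positive coefficients $2i-d-1$ add up to $\lfloor d^2/4\rfloor$. One coefficient is zero exactly when $d$ is odd. Summing over each $n_i\in\{0,\dots,n\}$ separately gives the upper bound.

For the lower bound, set $n_i=h$ where the coefficient is negative and $n_i=n$ where it is positive. If $d$ is odd, the middle exponent can take $n-h+1\ge n/h$ values. □

The next two lemmas show that every shape is close to a frame, and that distinct frames are separated.

**Lemma 10** Let $K$ be compact, convex and symmetric, with $2^{-n}Q\subseteq K\subseteq Q$. After a permutation of coordinates, there is $B\in\mathcal F_n$ with

$$C_0^{-1}BQ\subseteq K\subseteq C_0BQ,$$

where $C_0$ depends only on $d$.

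*Proof:* We use elimination with complete pivoting. Put $K_1=K$. Choose $b_i\in K_i$ of largest sup-norm $\beta_i$. Permute coordinates $i,\dots,d$, and change the sign of $b_i$ if needed, so that its $i$th entry is $\beta_i$. Put $K_{i+1}=\{x\in K_i:x_i=0\}$. Then $1\ge\beta_1\ge\dots\ge\beta_d\ge2^{-n}$.

If $x\in K_i$, then $x-(x_i/\beta_i)b_i\in2K_{i+1}$. So each $x\in K$ equals $\sum_i\alpha_ib_i$ with $|\alpha_i|\le2^{i-1}$. Conversely, $\sum_i\alpha_ib_i\in K$ whenever $\sum_i|\alpha_i|\le1$. The matrix with columns $b_i$ therefore satisfies the required inclusions with some constant.

Scale each $b_i$ by a factor in $(1/2,1]$ so that its $i$th entry becomes a power of two, $\sigma_i$. The $\sigma_i$ are nonincreasing and at least $2^{-n}$.

To form column $i$ of $B$, start from the scaled $b_i$. For $j=i+1,\dots,d$ in turn, add the scaled $b_j$ with a coefficient in $[0,1)$ that makes entry $j$ a multiple of $\sigma_j$. This leaves earlier entries unchanged, and all entries stay at most $d\sigma_i$ in absolute value. Hence $B\in\mathcal F_n$.

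Both steps multiply the matrix on the right by a bounded matrix with bounded inverse, so they change only the constant. □

**Lemma 11** Each $B\in\mathcal F_n$ has $\|B^{-1}\|\le C2^n$. If $B,B'\in\mathcal F_n$ and $BG=B'G'$, where $\|G-I\|\le1/6$ and $\|G'-I\|\le1/6$, then $B=B'$.

*Proof:* The matrix $B$ is a unit triangular matrix with entries bounded by $d$, multiplied by $\mathrm{diag}(\sigma_i)$. This gives the first claim.

The matrix $H=B^{-1}B'=GG'^{-1}$ is lower triangular, and $\|H-I\|\le2/5$. Its diagonal entries are powers of two, so they equal 1. Thus $B$ and $B'$ have the same diagonal.

Suppose that $H_{ji}\ne0$ for some $j>i$, and take the least such $j$ in that column. Then $B'_{ji}=B_{ji}+\sigma_jH_{ji}$. Both $B_{ji}$ and $B'_{ji}$ are multiples of $\sigma_j$, so $H_{ji}$ is an integer. This contradicts $0<|H_{ji}|\le2/5$. □

## 5 On the necessity of disclosure

Both attacks below use only the beliefs $q_t$ and the evidence $a_t$. Agent $A_1$ follows the protocol and does not need to know how it works.

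We take $\eta_0=\kappa/128$ and $\rho=\eta/\kappa$. By Lemma 2, every model of the form $\theta^\rho$ has width at least $\eta$.

### 5.1 Growth with the number of cases

We build one model for each frame. When $\eta=0$, each has a single private variable with $k$ values and a strictly positive table.

*Proof of Theorem 6, part 1:* Disclosure is nonnegative, so we may assume $d\ge2$.

Choose $Y_1,\dots,Y_k\in\mathbb R^d$ with distinct first coordinates and with

$$\sum_eY_e=0,\qquad \frac1k\sum_eY_eY_e^\top=I .$$

For example, evaluate the orthonormal polynomials of degrees $1,\dots,d$ for the uniform distribution on $\{1,\dots,k\}$.

For a frame $B\in\mathcal F_n$ with $n_1=h$, define $\theta_B$ by letting $e$ be uniform and $X_e=BY_e$. We fix the constant $h\ge1$ so large that every resulting $p_e$ is strictly positive. The marginal of $s$ is $\pi$ because $\sum_eY_e=0$. The value of $n$ will be chosen below.

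Run any $\varepsilon$-coherent protocol on $\theta_B^\rho$. For ordinary evidence, $p_e(1)=\pi_1+2^{-h}Y_{e,1}$. These $k$ numbers are distinct and do not depend on $B$. Let $\hat e_t$ be the value whose number is nearest to $q_t(1)$.

If $e_t$ is ordinary and $\hat e_t\ne e_t$, then $\|q_t-p_{e_t}\|_1\ge c$. The expected fraction of such cases is therefore at most $C\varepsilon$. It follows that

$$G_0=\frac1T\sum_{t:\ e_t\text{ ordinary}}Y_{e_t}Y_{\hat e_t}^\top
\quad\text{satisfies}\quad
\mathbb E\|G_0-I\|\le C(\varepsilon+\rho+T^{-1/2}).$$

Agent $A_1$ computes

$$M=\frac1T\sum_t\xi(a_t)Y_{\hat e_t}^\top .$$

By Lemma 4, $M=BG_0+Z$, where $Z$ consists of $Z_T$ and the terms from special symbols. Thus $\mathbb E\|Z\|\le C(T^{-1/2}+\rho)\le C/R$. Put $G=G_0+B^{-1}Z$. Then $M=BG$, and Lemma 11 gives

$$\mathbb E\|G-I\|\le C_*(\varepsilon+2^n/R)$$

for a constant $C_*$.

Take $\varepsilon_0\le1/(24C_*)$, and let $n$ be the largest integer with $2^n\le R/(24C_*)$. If $n<h$, then $R$ is bounded and there is nothing to prove.

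Otherwise, Markov's inequality gives $\|G-I\|\le1/6$ with probability at least $1/2$. By Lemma 11, $B$ is then the only frame with $\|B^{-1}M-I\|\le1/6$. So one guessing rule identifies each of our models with probability at least $1/2$. By Lemma 9, the disclosure is at least $\Lambda(2^n)-C$. Since $n\ge\max(1,\log R-C)$, it is at least $\Lambda(R)-C$. □

Accuracy was needed in just one coordinate of the belief. Conveying that coordinate also exposes the other directions of the evidence, down to size about $1/R$.

### 5.2 Growth with accuracy

This bound is a packing argument of the kind used for metric entropy (15).

*Proof of Theorem 6, part 2:* Fix $\beta>0$ such that $\bar\pi+x$ extends to a distribution for every $x\in\beta Q$. Put $\delta=128\varepsilon$ and $J=\lfloor c\varepsilon^{-d}\rfloor$.

For a small enough $c\le1/64$ and small $\varepsilon_0$, a grid supplies points $x_{j,b}\in\beta Q$, for $j\le J$ and $b\in\{0,1\}$, such that the $4J$ points $\pm x_{j,b}$ are pairwise at sup-distance at least $2\delta$.

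For a string $b\in\{0,1\}^J$, define $\theta_b$ as follows. The evidence is a uniformly chosen index $j$ together with a uniformly chosen sign, and $X=\pm x_{j,b_j}$. Run the protocol on $\theta_b^\rho$.

In each case, $A_1$ rounds $\bar q_t-\bar\pi$ to the nearest of the $4J$ points. It counts the result as a vote on the corresponding bit, and it estimates each bit by majority.

Call a case *bad* if its evidence is a special symbol or if $\|q_t-p_{e_t}\|_1\ge\delta$. The expected fraction of bad cases is at most $\rho+\varepsilon/\delta\le1/64$. Every other case casts a correct vote on its own index.

Let $T_j$ count the cases whose index, before any replacement by a special symbol, is $j$. Since $T\ge64J$, Chebyshev's inequality gives

$$\Pr[T_j<T/(2J)]\le4J/T\le1/16 .$$

Suppose that bit $j$ is estimated wrongly. Then the number of bad cases with index $j$, plus the number of bad cases voting on $j$, is at least $T_j$. Over all $j$, each bad case is counted at most twice. The expected fraction of wrong bits is therefore at most $1/16+4/64=1/8$.

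With probability at least $1/2$, at most $J/4$ bits are wrong. A Hamming ball of that radius has at most $2^{0.82J}$ points. Guessing uniformly in the ball around the estimate finds $b$ with probability at least $2^{-0.82J-1}$. Summing over $b$ shows that the disclosure is at least $0.18J-1$. For small $\varepsilon_0$, this is at least a constant times $\varepsilon^{-d}$. □

## 6 On the sufficiency of decoy models

Agent $A_0$ can pass its evidence through a private table $\Gamma(m\mid e)$ and report its belief given $m$. This is a garbling in the sense of Blackwell (16). Garblings with few outputs and little loss are well understood (17). But few outputs do not ensure privacy, because the distribution of $(s,m)$ still varies with the model.

We make this distribution *exactly* equal to one of a few standard distributions, which we call *decoys*. We first divide the evidence into pieces of equal mass, so that only the positions of the pieces need describing. We then spend a little probability on cancelling every rounding error.

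**Lemma 12** Fix $0<\varepsilon\le1$ and a frame $B$, possibly with permuted rows. There is a set of at most $2^{C\varepsilon^{-d}}$ decoys, each with at most $C\varepsilon^{-d}$ values of $m$, with the following property. Every model with $C_0^{-1}BQ\subseteq K_\theta\subseteq C_0BQ$ has a table $\Gamma$ such that:

1. the distribution of $(s,m)$ is one of these decoys;
2. every entry of $\Gamma$ is at least $\gamma=c\,\varepsilon^{d+1}$;
3. $\mathbb E\|p_e-P(\cdot\mid m)\|_1\le\varepsilon/2$.

*Proof:* **Coordinates.** Define a linear map $A$ on $\mathbb R\times\mathbb R^d$ by

$$A(\alpha,y)=\alpha\pi+\Big(By,\,-\sum_i(By)_i\Big).$$

Put $w_e=(1,B^{-1}X_e)$. Then $p_e=Aw_e$ and $\mathbb Ew_e=(1,0)$. Also $\|Aw\|_1\le C\|w\|_\infty$ for all $w$.

Each inclusion gives one fact. First, take $\psi$ to be the sign of a coordinate of $B^{-1}X_e$. The upper inclusion shows that this coordinate has mean absolute value at most $C_0$. Hence

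$$1\le S:=\mathbb E\|w_e\|_\infty\le S_0:=1+dC_0 .$$

Second, for each $r=(\alpha,y)$ there is a function $\psi$ with

$$\mathbb E[\psi(e)w_e]=r,\qquad|\psi|\le C_1\|r\|_\infty,\qquad C_1=2C_0+1. \tag{$*$}$$

Indeed, the lower inclusion gives $\psi_0$ with $\mathbb E[\psi_0X]=By$ and $|\psi_0|\le C_0\|y\|_\infty$. Take $\psi=\psi_0-\mathbb E\psi_0+\alpha$.

**Pieces.** Let $\delta$ be a small constant multiple of $\varepsilon$. Fix points $v_1,\dots,v_N$ on the surface of $[-1,1]^k$ such that, in sup-norm, consecutive points are within $\delta$ and every point of the surface is within $\delta$ of some $v_i$. A walk around a spanning tree of a surface grid does this with $1/\delta\le N\le C\delta^{-d}$.

Put $u_e=w_e/\|w_e\|_\infty$, and choose $i(e)$ with $\|u_e-v_{i(e)}\|_\infty\le\delta$. Give $e$ an interval of length $\mu_e=P(e)\|w_e\|_\infty$. Lay these intervals along $[0,S]$ in order of $i(e)$. Cut $[0,S]$ into $J=\lfloor SN\rfloor$ pieces of length $1/N$ and a shorter remainder.

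Let $f_{je}$ be the fraction of the interval of $e$ that lies in piece $j$. Let $i_j$ be the least $i(e)$ with $f_{je}>0$, and put $i_{J+1}=N$. Define $\ell_j=i_{j+1}-i_j+1$. Then

$$\sum_j\ell_j\le(1+S_0)N,\qquad
\|u_e-v_{i_j}\|_\infty\le\delta\ell_j\quad\text{whenever }f_{je}>0 .$$

Since $\sum_ef_{je}\mu_e=1/N$, we can write

$$\sum_ef_{je}P(e)w_e=\frac{v_{i_j}}N-r_j,\qquad\|r_j\|_\infty\le\frac{\delta\ell_j}N .$$

**Cancellation.** Put $\tau_j=C_1\delta\ell_j/N$. Then $\sum_j\tau_j\le C_2\delta$, where $C_2=C_1(1+S_0)$. By $(*)$, choose $\psi_j$ with $\mathbb E[\psi_j(e)w_e]=r_j$ and $|\psi_j|\le\tau_j$. With $\lambda=1/(1+4C_2\delta)$, define

$$\Gamma(j\mid e)=\lambda\big(f_{je}+2\tau_j+\psi_j(e)\big)\quad(1\le j\le J),\qquad
\Gamma(0\mid e)=1-\sum_{j=1}^J\Gamma(j\mid e).$$

We have $\Gamma(j\mid e)\ge\lambda\tau_j$ and $\Gamma(0\mid e)\ge1-\lambda(1+3C_2\delta)=\lambda C_2\delta$. So $\Gamma$ is a valid table, and property 2 holds.

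For $j\ge1$, the errors $r_j$ cancel and

$$\big(P(s,m=j)\big)_s=\lambda\,A\Big(\frac{v_{i_j}}N+2\tau_j(1,0)\Big).$$

The vector for $m=0$ is $\pi$ minus the sum of these vectors. Thus, for fixed $B$, the distribution of $(s,m)$ depends only on $i_1,\dots,i_J$. This is a nondecreasing sequence in $\{1,\dots,N\}$ of length at most $S_0N$. There are at most $2^{(1+S_0)N}$ such sequences, which proves property 1.

**Accuracy.** Let $p$ be a distribution, $U\ne0$ a nonnegative vector, and $\alpha\ge0$. The triangle inequality gives

$$\big\|p-U/\|U\|_1\big\|_1\le2\|p-\alpha U\|_1 .$$

Suppose that $f_{je}>0$. Apply this inequality with $p=p_e$, with $U=(P(s,m=j))_s$, and with $\alpha=N\|w_e\|_\infty/\lambda$. We obtain

$$\|p_e-P(\cdot\mid m=j)\|_1\le C\|w_e\|_\infty\,\delta\ell_j .$$

The weights $\lambda f_{je}P(e)$ form part of the distribution of $(e,m)$. This part contributes at most $C\sum_j\delta\ell_j/N\le C\delta$ to the expected error. Since $P(e)\le\mu_e$, the remaining probability is at most $1-\lambda+1/N\le C\delta$, and the error there is at most 2. Taking $\delta/\varepsilon$ small enough proves property 3. □

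*Proof of Theorem 6, part 3:* We treat three cases.

**The case $d\ge2$ and $R=1/\eta$.** Put $n=\lceil\log R\rceil$. Agent $A_0$ chooses a frame by Lemma 10 and a table by Lemma 12. It announces the decoy, and in each case it sends $m$. Agent $A_1$ adopts the decoy's posterior given $m$.

The distribution of the record depends only on the decoy. There are at most $d!\,|\mathcal F_n|\,2^{C\varepsilon^{-d}}$ decoys, so Lemma 9 gives the bound.

**The case $d=1$.** If $\mathbb E|X_e|\le\varepsilon/2$, then $A_0$ stays silent and $A_1$ keeps the prior, with error at most $\varepsilon$. Otherwise the width is at least $\varepsilon/2$, and we use the protocol above. It needs only $O(\log(1/\varepsilon))$ frames, so the disclosure is at most $C/\varepsilon$.

**The case $d\ge2$ and $R=\sqrt T$.** Put $\rho=\gamma/\sqrt T\le1/2$. Agent $A_0$ constructs the table $\Gamma$ and the decoy $P^*$ for the fictitious model $\theta^\rho$. By Lemma 2, this needs frames with

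$$n=\log\sqrt T+O(\log(1/\varepsilon)).$$

It announces $P^*$ and applies $\Gamma$ to its real evidence. Agent $A_1$ adopts $P^*(\cdot\mid m)$. Ordinary evidence has probability $1-\rho$ in $\theta^\rho$, so the expected error is at most $(\varepsilon/2)/(1-\rho)\le\varepsilon$.

Let $P_\theta$ be the real distribution of $(s,m)$. We have $|P_\theta(s,m)-P^*(s,m)|\le\rho\pi_s$ and $P^*(s,m)\ge\gamma\pi_s$. Therefore

$$P_\theta=P^*(1+\Delta),\qquad|\Delta|\le T^{-1/2},\qquad\mathbb E^*\Delta=0 .$$

Give $A_1$ the pairs $y_t=(s_t,m_t)$, from which it can simulate its record. For the models that announce a given $P^*$,

$$\sum_{y_1,\dots,y_T}\sup_\theta\prod_tP_\theta(y_t)\le
\mathbb E^*\sup_{|\Delta|\le T^{-1/2}}\exp\sum_t\big(\Delta(y_t)-\mathbb E^*\Delta\big).$$

The supremum is attained at a vertex of a cube of dimension at most $C\varepsilon^{-d}$. At each vertex, Hoeffding's lemma bounds the expectation by $\exp(1/2)$. The right side is thus at most $2^{C\varepsilon^{-d}}$.

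Summing over the decoys bounds the disclosure by $\Lambda(2^n)+C\varepsilon^{-d}$. This is at most $\Lambda(\sqrt T)+C\varepsilon^{-d}$. □

The first two protocols do not depend on $T$. They also stay within the MSBN framework: $A_0$ adds one private node $m$ and reports its exact posterior given $m$. The third protocol must be told $T$.

The growth in $T$ requires that $A_1$ have evidence of its own. Without it, take the points $v_i$ in the probability simplex and use lengths $P(e)$ to form $N$ equal pieces. Announce $i_1,\dots,i_N$. In each case, send $j$ with probability $f_{je}$, and let $A_1$ adopt $v_{i_j}$. The error is $O(\delta)$, and $j$ is uniform under every model. So $O(\varepsilon^{-d})$ bits suffice for all $T$.

## 7 On the privacy of variables

Theorem 6 concerns the second level of privacy in (1), and it assumes a small error. For an agent with one binary sensor, both levels can fail under a much weaker assumption.

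Put $V_t=\bar q_t-\bar\pi$. Call an infinite run of a protocol *helpful* if

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big(\|X_{e_t}\|_2^2-\|X_{e_t}-V_t\|_2^2\big)>0 .$$

This says that $q_t$ is closer to the coherent belief than the prior is, on average and by some margin, however small.

**Theorem 13** Let $e$ be binary, and let $F(s)=P(e=1\mid s)$ be nonconstant. Under any protocol, almost surely on helpful runs, $A_1$ can determine $F$ from its record up to a change $F\mapsto\alpha F+\beta$ with $\alpha\ne0$.

*Proof:* Both values of $X_e$ are multiples of the nonzero vector

$$x=\big(\pi_s(F(s)-P(e=1))\big)_{s\le d}.$$

By Lemma 4, $M_T=\frac1T\sum_t\xi(a_t)V_t^\top$ almost surely equals $xy_T^\top+o(1)$, where $xy_T^\top=\frac1T\sum_tX_{e_t}V_t^\top$.

Since $\|X\|_2^2-\|X-V\|_2^2\le2\langle X,V\rangle$, the trace of $xy_T^\top$ is eventually bounded away from zero on a helpful run. The line spanned by the longest column of $M_T$ therefore converges to the line spanned by $x$. That line determines $F$ up to the stated change. □

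**Example 14** Let the sensor be a noisy-OR of at least two shared binary variables, so that $1-F(s)=r_0\prod_ir_i^{s_i}$ with all $r_i\in(0,1)$. Write $F_U$ for the value of $F$ when exactly the variables in $U$ are on. For $j\ne i$,

$$r_i=\frac{F_{\{i,j\}}-F_{\{i\}}}{F_{\{j\}}-F_\emptyset}.$$

The ratio is unaffected by $\alpha$ and $\beta$, so every link parameter is disclosed.

Call a subnet *tree-shaped* if it satisfies the following conditions:

- All variables are binary, and the shared variables are its roots.
- The sensor is its only sink and the only variable that $A_0$ observes.
- Every variable other than the sensor has exactly one child.
- Every private variable has at least two parents.

The test used below is a probabilistic form of Ashenhurst's decomposition test (18).

**Corollary 15** Consider tree-shaped subnets whose tables lie outside a set of measure zero. Under any protocol, almost surely on helpful runs, $A_1$ can determine the graph of the subnet, up to the names of the private variables.

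*Proof:* Associate with each node the set of shared variables that are its ancestors or equal to it. Distinct nodes have distinct sets, and the inclusions among these sets determine the graph.

For a nonempty set $U$ of shared variables, form the matrix

$$D_U(u,v)=F(u,v)-F(0,v),$$

where $u$ assigns values to $U$ and $v$ to the other shared variables. For generic tables $F$ is nonconstant, so by Theorem 13 agent $A_1$ can determine the rank of $D_U$.

If $U$ is the set of a node $h$, then $F(u,v)=f_0(v)+f_1(v)P(h=1\mid u)$ for some functions $f_0,f_1$. The rank is then at most 1.

Otherwise, let $h$ be the node with the smallest set containing $U$. There are $x,y\in U$ that reach $h$ through different parents, and there is a shared ancestor $z\notin U$ of $h$. Name $x$ and $y$ so that $y$ and $z$ reach $h$ through different parents.

Deterministic tables can now realize $F=(x\wedge z)\oplus y$. In $D_U$, take the two rows in which only $x$ or only $y$ is on, and the two columns in which nothing or only $z$ is on. The rows of this submatrix are $(0,1)$ and $(1,1)$. Its determinant is therefore a nonzero polynomial in the table entries, and the rank is at least 2 outside a set of measure zero.

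There are finitely many sets $U$. So for generic tables, the sets with rank at most 1 are exactly the sets of nodes. □

## 8 Conclusion

We have considered a neighbor whose own evidence has full rank and arrives after the exchange. For nearly coherent inference with such a neighbor, the privacy of MSBNs can be improved to the following limits:

1. With one shared binary variable, $\Theta(1/\varepsilon)$ bits are necessary and sufficient over an unlimited lifetime.
2. With $k\ge3$ shared states, no protocol keeps disclosure bounded over all models. For small fixed $\varepsilon$, the optimum is $\frac12\lfloor(k-1)^2/4\rfloor\log T+\chi\log\log T+O(1)$.
3. For models of width at least a small $\eta>0$, and small fixed $\varepsilon$, the lifetime optimum is $\Lambda(1/\eta)+O(1)$. One added private node attains it.
4. For generic tree-shaped subnets, persistently helpful communication eventually reveals the private graph.

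Our constants depend on $k$, $\pi$ and $W$, and we have not optimized them. The first three statements are worst-case over models, so a narrower family of subnets may allow less disclosure. For a designer, the results suggest keeping the interface small and giving the agent some evidence, even weak evidence, about every direction of the shared state.

## References

(1) The source paper: a study of the necessity of MSBNs for representing uncertain knowledge in cooperative multi-agent distributed interpretation systems. See its Section 4 on privacy.

(2) Y. Xiang. A probabilistic framework for cooperative multi-agent distributed interpretation and optimization of communication. *Artificial Intelligence* 87, 1996.

(3) Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Trans. Systems, Man, and Cybernetics, Part A* 33, 2003.

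(4) Y. Xiang and K. Srinivasan. Privacy preserving existence recognition and construction of hypertree agent organization. *Autonomous Agents and Multi-Agent Systems* 30, 2016.

(5) F. Tramèr, F. Zhang, A. Juels, M. Reiter and T. Ristenpart. Stealing machine learning models via prediction APIs. *USENIX Security*, 2016.

(6) H. Xu. Mesh inference: a formal model of collective inference without a center. arXiv:2606.19537, 2026.

(7) Z. Lin, S. Wang, V. Sekar and G. Fanti. Summary statistic privacy in data sharing. *IEEE J. Selected Areas in Information Theory*, 2024.

(8) H. Yu, J. Zhou and K. Yang. Parameter privacy-preserving data sharing: a particle-belief MDP formulation. arXiv:2602.04262, 2026.

(9) F. Calmon, A. Makhdoumi and M. Médard. Fundamental limits of perfect privacy. *IEEE ISIT*, 2015.

(10) K. He, F. Sandomirskiy and O. Tamuz. Private private information. arXiv:2112.14356.

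(11) Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 1987.

(12) J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Information Theory* 42, 1996.

(13) I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Trans. Information Theory* 66, 2020.

(14) G. Smith. On the foundations of quantitative information flow. *FoSSaCS*, 2009.

(15) A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

(16) D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.

(17) A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Information Theory* 65, 2019.

(18) R. Ashenhurst. The decomposition of switching functions. *Proc. International Symposium on the Theory of Switching*, 1957.
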